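# Misspecified $Q$-Learning Pays Only for Near-Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Yang and Wang (2024) asked whether an $O(\epsilon)$-optimal policy can be learned from polynomially many samples when $Q^*$ is within $\epsilon$ of a sparse linear function. They showed that the worst-case error is $\widetilde\Theta(H\epsilon)$, where $H$ is the horizon. We show that the factor $H$ can be replaced by the number of near-ties. Let $B\le H$ be the largest expected number of states per episode at which the two best actions have values within $O(\epsilon)$ of each other. Under the same assumption, and without knowing $B$, our online algorithm reaches suboptimality $O(\epsilon B)+\alpha$ with polynomially many samples. The term $\epsilon B$ is optimal for every $B$. A sharp threshold follows. If the best action always leads by at least $\Delta$, then vanishing error is achievable when $\Delta>2\epsilon$, whatever the horizon, while error $\Omega(H\Delta)$ is unavoidable when $\Delta\le2\epsilon$. Finally, for any fixed ratio $\Delta/\epsilon>2$, we give a polynomial-time algorithm that acts optimally in all but polynomially many episodes.

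## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on function approximation, and the function class rarely contains the optimal value function. It is therefore important to know how much a misspecification error $\epsilon$ costs.

For sparse linear bandits, the cost is $O(\epsilon)$ (Dong and Yang, 2023). Du, Yang and Wang (2024) asked whether this remains true in RL. They obtained suboptimality $O(H\epsilon)$ and proved that, with polynomially many samples, only logarithmic factors can be saved in the worst case. Their guarantee becomes empty once $\epsilon$ exceeds $1/H$.

In their hard instances, however, every decision is between actions of nearly equal value. An agent who is handed an $\epsilon$-accurate approximation of $Q^*$ errs only at such decisions. A learner is in a worse position. It must choose among exponentially many sequences of per-level candidates, and a wrong sequence can overstate a value by $H\epsilon$ while its Bellman error is only $\epsilon$ at each level. This leads to our question.

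> *Must a learner pay for misspecification at every level, or only at the decisions that an $\epsilon$-accurate value function cannot resolve?*

We show that it need only pay at those decisions. No simulator, coverage condition or structure on the transitions is required.

### 1.1 Our Contributions

**Our Assumption.** The learner knows a feature map with $\|\phi(s,a)\|\le1$. We use the assumption of Du, Yang and Wang.

**Assumption 1.1.** For each level $h$ there is a $k$-sparse unit vector $\theta_h^*\in\mathbb R^d$ with $|\langle\phi(s,a),\theta_h^*\rangle-Q^*(s,a)|\le\epsilon$ at all state-action pairs of that level.

The *margin* $\mathrm{mar}(s)$ is the difference between the two largest entries of $Q^*(s,\cdot)$. It is $0$ at an exact tie and $\infty$ if $s$ has one action. We count near-ties by

$$n_\Delta(\pi)=\mathbb E_\pi\sum_h\mathbf 1\{\mathrm{mar}(s_h)<\Delta\},\qquad B(\Delta)=\sup_\pi n_\Delta(\pi)\le H.$$

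**One-Step Elimination.** The existing algorithm can lose $\Omega(H\epsilon)$ even when there are no near-ties.

**Proposition 1.2.** Let $H\epsilon\le1$. There is a deterministic instance of Assumption 1.1 with $d=2$, $k=1$ and all margins at least $H\epsilon/2$, on which Algorithm 1 of Du, Yang and Wang, run with parameter $\epsilon$, has suboptimality $H\epsilon/2$.

**Bootstrapping at Surprises.** Our main result is the following.

**Theorem 1.3.** Suppose Assumption 1.1 holds with $0<\epsilon\le0.1$, and let $N=(12d/\epsilon)^k$. The expected regret of Algorithm 1 over $T$ episodes is at most

$$20\epsilon\,B(20\epsilon)\,T+\widetilde O\!\left(\frac{kNH^2}{\epsilon}+\sqrt{kHT}\right).$$

Consequently, $\widetilde O\big(kNH^2/(\epsilon\alpha)+kH/\alpha^2\big)$ episodes suffice to find, with probability $1-\delta$, a policy of suboptimality at most $40\epsilon B(20\epsilon)+\alpha$. Neither $B$ nor the margins need to be known.

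Thus the $O(\epsilon)$ guarantee sought by Du, Yang and Wang holds at every horizon when $B(20\epsilon)=O(1)$. Taking $B\le H$ and $\alpha=H\epsilon$ recovers their $O(H\epsilon)$ guarantee. In that case the horizon factor in the number of samples drops from $H^3$ to $H^2$, which addresses the question in their conclusion.

The algorithm learns to predict its own actions. It bootstraps from a value estimate only when the prediction fails, an event we call a *surprise*. The proof combines two inequalities.

- Regret is at most $O(\epsilon)$ per surprise, since approximation error enters only through bootstrapping.
- The predictor does nearly as well as the greedy policy of the best approximation. So the number of surprises is at most about the number of near-ties plus the regret divided by $\Delta$.

When $\Delta$ is a large enough multiple of $\epsilon$, the regret term in the second inequality is absorbed by the first. Only the near-ties remain.

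**The Hardness Result.** An elementary construction shows that the term $\epsilon B$ is optimal.

**Theorem 1.4.** Let $0<\Delta\le2\epsilon\le1/H$, $0<B\le H-1$ and $T\ge1$. For every algorithm using at most $T$ episodes, there is an instance of Assumption 1.1 with $d=k=1$ on which its expected suboptimality is at least $\Delta B/4$. In this instance all margins are at least $\Delta$, and $B(x)\le B$ for all $x$.

**A Sharp Threshold.** With $B=H-1$, Theorem 1.4 says that margins of size at most $2\epsilon$ do not remove the factor $H$. Any larger margin removes the approximation error altogether.

**Theorem 1.5.** Suppose Assumption 1.1 holds and all margins are at least a known $\Delta\in(2\epsilon,1]$. Let $\mu=\Delta-2\epsilon$ and $N=(24d/\mu)^k$. Then Algorithm 1 has expected regret

$$\widetilde O\!\left(\frac\Delta\mu\Big(\frac{kNH^2}{\mu}+\sqrt{kHT}\Big)\right).$$

**Polynomial Running Time.** Algorithm 1 keeps weights on sequences of parameters, so its running time is exponential in $H$. Under a gap, a different algorithm avoids this cost and also handles exact ties.

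**Theorem 1.6.** Fix $k$ and $c>0$. Suppose Assumption 1.1 holds and, for a known $\Delta\in(0,1]$, either

1. all margins are at least $\Delta\ge(2+c)\epsilon$; or
2. every suboptimal action satisfies $V^*(s)-Q^*(s,a)\ge\Delta\ge(4+c)\epsilon$.

With probability $1-\delta$, Algorithm 2 takes only optimal actions in all but $\mathrm{poly}(d,H,1/\Delta)\log(2/\delta)$ episodes of an infinite run. Its time per episode is polynomial in $d$, $H$, $1/\Delta$ and the number of actions.

### 1.2 Related Work

The closest guarantees for arbitrary stochastic transitions are those of Du, Yang and Wang (2024) for sparse features and of Dong, Van Roy and Zhou (2019) for state aggregation. Both have approximation error $O(H\epsilon)$. Theorem 4.1 below replaces $H$ by the number of near-ties in both settings. Van Roy (2006) gave related worst-case lower bounds for aggregation.

Farahmand (2011) showed that the greedy policy of an accurate estimate benefits from large action gaps. In our setting, no such estimate is supplied. Du, Lee, Mahajan and Wang (2020) find an optimal policy when $\epsilon=O(\Delta/\sqrt{\dim_E})$, where $\dim_E$ is the eluder dimension, but they require deterministic transitions. Du, Kakade, Wang and Yang (2020) exploit a gap with a generative model. Zhang et al. (2024) obtain constant regret in approximately linear MDPs with model error $\widetilde O(\Delta/(\sqrt dH^2))$, and Liu et al. (2024) treat linear MDPs with gap-dependent model error.

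For dense linear features, exponentially many samples are needed even when $\epsilon=0$ (Weisz et al., 2021). In the online setting this persists with a constant gap (Wang et al., 2021). Exponential dependence on $k$ is therefore to be expected.

Several ingredients have precedents. Using sampled returns at settled decisions and bootstrapping elsewhere is the idea of the tabular algorithm of Xu, Ma and Du (2021). It is also related to trace cutting (Watkins, 1989) and to state skipping (Weisz et al., 2023). Letting the highest estimate take control and pay its predecessor resembles the auctions of Baum (1999). Eliminating candidates separately at each level comes from Du, Yang and Wang. We also use exponential weights (Freund and Schapire, 1997) and implicit exploration (Kocák et al., 2014; Neu, 2015). To our knowledge, triggering bootstrapping by self-prediction and the recursive comparisons of Section 5 are new.

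## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$. The notation $\widetilde O$ hides factors logarithmic in $d,H,T$ and in the inverses of the accuracy and confidence parameters.

### 2.1 Reinforcement Learning

An MDP has disjoint countable state sets $\mathcal S_h$ for $h\in[H]$, a fixed initial state $s_0$, and a finite action set at each state. Transitions and rewards may be random. Rewards are nonnegative and sum to at most $1$ in every episode. Unreachable states are discarded, so $Q^*\in[0,1]$. All values at level $H$ are zero.

Let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. For any way of acting from a state $s_j$ until level $j'$, the Bellman equation gives

$$V^*(s_j)-\mathbb E\Big[\sum_{h=j}^{j'-1}r_h+V^*(s_{j'})\Big]=\mathbb E\sum_{h=j}^{j'-1}\mathrm{gap}(s_h,a_h).\tag{1}$$

For a function $f$, let $V_f(s)=\max_af(s,a)$. Let $\pi_f(s)$ and $\pi'_f(s)$ be its best and second-best actions, with fixed tie-breaking.

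**Interacting with an MDP.** In episode $t$ the learner runs a policy $\pi_t$ from $s_0$ and sees the trajectory, which counts as $H$ samples. Policies may be randomized and history-dependent. The expected regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(V^*(s_0)-V^{\pi_t}(s_0)\big)$.

**Concentration.** We use two standard facts. Hoeffding's lemma states that $\mathbb Ee^{tX}\le e^{t\mathbb EX+t^2w^2/8}$ if $X$ lies in an interval of length $w$. Ville's inequality implies that if $t>0$ and $\mathbb E[e^{tX_i}\mid\text{past}]\le1$ for all $i$, then with probability $1-\delta$ we have $\sum_{i\le n}X_i\le\ln(1/\delta)/t$ for all $n$.

### 2.2 Finite Classes

A *piece* is a $[0,1]$-valued function defined on some of the state-action pairs of a single level. A function is *accurate* if it is within $\epsilon$ of $Q^*$ on its domain.

**Assumption 2.1.** The learner knows a finite class $\mathcal F$ of $[0,1]$-valued functions on all state-action pairs, and a set $\mathcal G$ of $M$ pieces. Some $f^*\in\mathcal F$ is accurate, and every state-action pair lies in the domain of an accurate piece.

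Under Assumption 1.1, take an $\epsilon_{\rm net}$-net of the $k$-sparse unit vectors, of size at most $N=(3d/\epsilon_{\rm net})^k$. Clipping the corresponding linear functions to $[0,1]$ gives a class $\mathcal F_h$ for each level. Then $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal G=\bigcup_h\mathcal F_h$ satisfy Assumption 2.1 with

$$\text{accuracy }\epsilon+\epsilon_{\rm net},\qquad M\le NH,\qquad\ln|\mathcal F|\le H\ln N.\tag{2}$$

## 3 Hardness Result

We prove Theorem 1.4.

**The Hard Instance.** Let $n=\lceil B\rceil$. Each of the levels $1,\dots,n$ has $2T$ *decision states* with two actions. All other states have one action and no reward.

With probability $B/n$, the initial state leads to a uniformly random decision state of level $1$. Otherwise it leads to a chain with no decisions. At a level $h<n$, both actions of a decision state lead to a uniformly random decision state of level $h+1$. After level $n$ the episode follows a chain with no decisions. Each decision state has a good action, chosen independently and uniformly. The good action pays $\Delta$ and the other pays $0$.

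At a decision state of level $h$,

$$Q^*(s,a)=\Delta(n-h)+\Delta\,\mathbf 1\{a\text{ is good}\}.$$

Set $\phi(s,a)=\Delta(n-h+\tfrac12)$ at these states, $\phi=\Delta B$ at $s_0$, and $\phi=0$ elsewhere. With $\theta_h^*=1$, the error is at most $\Delta/2\le\epsilon$. Every decision state has margin $\Delta$, and every policy meets $B$ of them in expectation.

**The Lower Bound.** The features and transitions do not depend on the good actions. After $T$ episodes, at least half of the decision states of each level are unvisited. Given the data, their good actions are still independent and uniform.

The returned policy therefore meets at least $B/2$ unvisited decision states in expectation, and errs with probability $1/2$ at each. By (1), its suboptimality averaged over instances is at least $\Delta B/4$. Hence some instance attains this bound. ∎

## 4 Main Algorithm

The algorithm works under Assumption 2.1. It has rates $\eta,\eta_0,\beta\in(0,1]$ and a threshold $\lambda\in\{0,2\epsilon\}$. Put

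$$L=\ln|\mathcal F|+2\ln\big(2(M+1)T\big),\qquad\psi(\eta)=\tfrac32\eta\big(1+\ln(1+1/\eta)\big)^2.$$

We call $f$ *undecided* at $s$ if $s$ has at least two actions and $f(s,\pi_f(s))-f(s,\pi_f'(s))<\lambda$. Given a coin $c\in\{0,1\}$, let

$$a_f(s,c)=\begin{cases}\pi'_f(s)&\text{if $f$ is undecided at $s$ and }c=1,\\ \pi_f(s)&\text{otherwise.}\end{cases}$$

Each episode is cut into *segments*. The first segment belongs to a special owner called the *root*, and each later segment belongs to a piece.

---

**Algorithm 1: Bootstrapping at surprises**

Start with a uniform distribution $q$ on $\mathcal F$, and a uniform distribution $p_o$ on $\mathcal F$ for each owner $o$. Every piece $g$ is active and has balance $C_g=0$. In each episode:

1. Let $U(s,a)$ be the largest value $g(s,a)$ among active pieces defined at $(s,a)$. If there is none, use all pieces defined there.
2. Open a segment owned by the root, and draw $\tilde f\sim p_{\rm root}$.
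3. For $h=0,\dots,H-1$:
   - Toss a fair coin $c_h$ and set $a_h=a_{\tilde f}(s_h,c_h)$.
   - Independently draw $f'\sim q$ and form the prediction $b_h=\pi_{f'}(s_h)$.
   - If $a_h\ne b_h$, declare a **surprise**. Close the current segment with payoff $Y$ equal to its collected rewards plus $U(s_h,a_h)+\epsilon+2\lambda$. Open a segment at $(s_h,a_h)$, owned by a piece $g$ attaining the maximum in step 1, and redraw $\tilde f\sim p_g$.
   - Play $a_h$. The reward belongs to the open segment.
4. Close the last segment with payoff equal to its collected rewards.
5. For each segment, update its owner's distribution by (3) below. If a piece $g$ opened the segment at $(s,a)$, add $g(s,a)-\epsilon-\psi(\eta)-Y$ to $C_g$. Deactivate $g$ if $C_g>3L/\eta$.
6. Update $q(f)\propto q(f)\exp\big(-\frac\beta H\,|\{h:\pi_f(s_h)\ne a_h\}|\big)$.

---

**Overview.** Within a segment, the agent follows the predictions until $\tilde f$ first disagrees with one. Thus every $f\in\mathcal F$ acts as a stopping rule on one common trajectory.

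To make this precise, define the *predicted rollout* $\omega$ of a segment. It plays the opening action and then the predictions $b_h$ until the episode ends, also tossing the coins $c_h$. For the root it plays the predictions from level $0$.

Let $\tau_f$ be the first of these predicted levels at which $a_f(s_h,c_h)\ne b_h$, or $H$ if there is none. Let $Y(f)$ be the segment's rewards before level $\tau_f$, plus $U(s_{\tau_f},a_f(s_{\tau_f},c_{\tau_f}))+\epsilon+2\lambda$ if $\tau_f<H$.

The actual segment can be generated by drawing $\omega$ and $\tilde f\sim p_o$ independently, and revealing $\omega$ up to the prediction at level $\tau_{\tilde f}$. Its payoff is $Y(\tilde f)$. For every $f$ with $\tau_f\le\tau_{\tilde f}$, the revealed part determines both $Y(f)$ and

$$w(f)=p_o\{f':\tau_{f'}\ge\tau_f\}.$$

The following update can therefore be computed:

$$\hat\ell(f)=\frac{(1-Y(f)/3)\,\mathbf 1\{\tau_f\le\tau_{\tilde f}\}}{w(f)+\eta},\qquad p_o(f)\propto p_o(f)\,e^{-\eta\hat\ell(f)}.\tag{3}$$

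The root uses $\eta_0$ in place of $\eta$.

**Theorem 4.1.** Suppose Assumption 2.1 holds and $\epsilon+2\lambda\le1$. Suppose also that either $\lambda=2\epsilon$, or $\lambda=0$ and all margins exceed $2\epsilon$. Let $\kappa=(1+\beta)(2\epsilon+2\lambda+\psi(\eta))$. For every $\Delta>\kappa$,

$$\Big(1-\frac\kappa\Delta\Big)\mathrm{Reg}(T)\le\kappa\sum_{t=1}^T\mathbb E\,n_\Delta(\pi_t)+\Gamma,$$

where

$$\Gamma=\frac{\kappa H\ln|\mathcal F|}\beta+M\Big(\frac{3L}\eta+1\Big)+\psi(\eta_0)T+\frac{3L}{\eta_0}+1.$$

Only the near-ties that the algorithm actually visits appear in this bound. The proof uses four lemmas, which assume the hypotheses of the theorem and are proved in Appendix A.

**Optimism.** We first show that $f^*$ earns the optimal value over a whole segment, with no loss that grows with the segment's length.

**Lemma 4.2.** Suppose all accurate pieces are active. Conditioned on the history at the opening of a segment, $\mathbb EY(f^*)\ge Q^*(s,a)$ if the segment opens at $(s,a)$, and $\mathbb EY(f^*)\ge V^*(s_0)$ if it belongs to the root.

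Each owner learns to earn nearly as much as $f^*$ would.

**Lemma 4.3.** There is an event $E$ of probability at least $1-1/T$ on which, for every piece and every $n$, the payoffs of its first $n$ segments satisfy

$$\sum_{i\le n}\big(\mathbb E_iY_i(f^*)-Y_i\big)\le\psi(\eta)n+3L/\eta.$$

Here $\mathbb E_i$ conditions on the history at the opening of the $i$-th segment, before $\tilde f$ is drawn. On $E$, the same bound holds for the root with $\eta_0$.

**Regret and Surprises.** Let $S$ be the total number of surprises in $T$ episodes. Let $J$ be the total number of steps at which $a_h\ne\pi_{f^*}(s_h)$.

**Lemma 4.4.** $\mathrm{Reg}(T)\le(2\epsilon+2\lambda+\psi(\eta))\,\mathbb ES+M(3L/\eta+1)+\psi(\eta_0)T+3L/\eta_0+1$.

**Lemma 4.5.** $\mathbb ES\le(1+\beta)\big(\mathbb EJ+H\ln|\mathcal F|/\beta\big)$.

*Proof of Theorem 4.1.* Lemmas 4.4 and 4.5 give $\mathrm{Reg}(T)\le\kappa\,\mathbb EJ+\Gamma$. At a state of margin at least $\Delta>2\epsilon$, the action $\pi_{f^*}(s)$ is optimal and every other action has gap at least $\Delta$. By (1),

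$$\mathbb EJ\le\sum_t\mathbb E\,n_\Delta(\pi_t)+\mathrm{Reg}(T)/\Delta.$$

Substituting and rearranging proves the theorem. ∎

**Implications.** Theorems 1.3 and 1.5 follow by choosing the parameters, which is done in Appendix A.5. We note two further consequences.

**Corollary 4.6.** Suppose that, for constants $C,\gamma>0$, we have $\mathbb P_\pi(\mathrm{mar}(s_h)<x)\le Cx^\gamma$ for all $\pi$, $h$ and $x>0$. Then the approximation error in Theorem 1.3 is $O(H\epsilon^{1+\gamma})$.

This is immediate from $B(x)\le CHx^\gamma$.

**Corollary 4.7 (state aggregation).** Suppose the state-action pairs are divided into $m$ known cells, each within one level. Suppose $Q^*$ is within $\epsilon\in(0,0.1]$ of a constant on each cell. Then Algorithm 1 has regret at most $20\epsilon B(20\epsilon)T+\widetilde O(m^2/\epsilon^2+\sqrt{mT})$.

## 5 A Polynomial-Time Algorithm under a Gap

In this section each level has a class $\mathcal F_h$ of at most $N$ functions with values in $[0,1]$, containing an accurate $f_h^*$. Set $\mathcal F_H=\{0\}$ and $f_H^*=0$. We add trivial levels to make $H$ a power of two.

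Let $\Delta\le1$. There are two cases.

1. All margins are at least $\Delta>2\epsilon$. Put $\mu=\Delta-2\epsilon$ and $O_g(s)=\{\pi_g(s)\}$.
2. All nonzero gaps are at least $\Delta>4\epsilon$. Put $\mu=(\Delta-4\epsilon)/2$ and $O_g(s)=\{a:g(s,a)\ge V_g(s)-2\epsilon\}$.

In both cases $O_{f_h^*}(s)$ is exactly the set of optimal actions. Define

$$A=\frac12+\frac{5\epsilon}{2\mu},\qquad K=2+2A,\qquad R=\frac{98K^2}{\mu}\ln\frac{2H^2}\delta.$$

**Overview.** Let $I=[h_1,h_2)$ be a dyadic interval of levels, with halves $I^-$ and $I^+$. A *claim* is a tuple $(I,u,v,j,g)$. It proposes $g\in\mathcal F_j$ at a level $j\in I$, a function $v\in\mathcal F_{(h_1+h_2)/2}$ at the midpoint, and $u\in\mathcal F_{h_2}$ at the end. The entry $v$ is absent if $|I|=1$. A claim is *true* if each function it proposes is the corresponding $f_h^*$. There are at most $HN^3$ claims for each interval length.

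When two claims disagree on an action, the algorithm compares them by rolling out to the end of $I$. Mistakes made during that rollout are estimated recursively on the two halves. Each stage of the recursion costs a factor $K$, and there are only $\log_2H$ stages.

---

**Algorithm 2: Recursive comparisons**

All claims start live, with balance $0$. In each episode, call $\mathrm{Track}([0,H),0)$.

After the episode, delete every claim whose balance exceeds $R$. Then apply the following rule until nothing changes: if some triple $(I,u,j)$ has no live claim, delete all claims that propose $u$ as their midpoint or end function.

$\mathrm{Track}(I,u)$ starts from the current state and acts until level $h_2$.

1. At a state $s$ of level $j$, inspect the live claims $(I,u,\cdot,j,g)$. If their sets $O_g(s)$ coincide, play an action from this set and repeat at the next level. Return $0$ on reaching $h_2$.
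2. Otherwise, start a **comparison**. Let $c_1$ be one of these claims with the largest value $V=V_{g_1}(s)$. Let $c_2$ be one with $O_{g_2}(s)\ne O_{g_1}(s)$. Choose actions $a_i\in O_{g_i}(s)$ so that at least one lies outside the other claim's set.
3. Choose $i\in\{1,2\}$ uniformly, set $\sigma_i=1$ and $\sigma_{3-i}=0$, and play $a_i$. If $|I|>1$, call $\mathrm{Track}(I^-,v_i)$ and then $\mathrm{Track}(I^+,u)$, omitting any interval already passed. Let $W$ be the sum of the returned values, or $0$ if there were no calls.
4. Let $Y=\sum_{h=j}^{h_2-1}r_h+V_u(s_{h_2})$. For $i=1,2$, put
$$\gamma_i=\Delta\mathbf 1\{a_{3-i}\notin O_{g_i}(s)\}-2\epsilon,\qquad D_i=\gamma_i+2\sigma_{3-i}Y-2\sigma_i(Y+W).$$
5. Add the charges $x_1$ and $x_2$ to the balances of $c_1$ and $c_2$, where
$$x_1=V-2\epsilon-2\sigma_1(Y+W)+AD_1-\tfrac\mu4,\qquad x_2=-\sigma_2W+(A+\tfrac12)D_2-\tfrac\mu4.$$
6. Return $Z=V+2\epsilon-Y$.

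---

The deletion rule ensures that every recursive call finds a live claim at each level. The top call does so as long as the true claims are live. The next two lemmas are proved in Appendix B.

**Lemma 5.1.** Suppose all true claims are live.

(a) A call $\mathrm{Track}(I,f^*_{h_2})$ plays only optimal actions until it starts a comparison. Conditioned on the history at the start of that comparison, $\mathbb EZ$ is at least the expected sum of gaps from that point to level $h_2$.

(b) The charge to a true claim has conditional mean at most $-\mu/4$.

**Lemma 5.2.** In every comparison, $|Z|\le2$, $|x_i|\le7K$, and $x_1+x_2\ge\mu/2+Z-KW$.

**Number of Mistakes.** The last inequality telescopes across interval lengths.

**Theorem 5.3.** With probability $1-\delta$, the number of episodes in which Algorithm 2 takes a suboptimal action is

$$O\big(K^2H^{1+\log_2K}N^3\mu^{-2}\log(2H/\delta)\big).$$

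*Proof.* Stop the process if a true claim is deleted. By Lemmas 5.1(b) and 5.2 and Hoeffding's lemma, each charge $x$ to a true claim satisfies $\mathbb E[e^{tx}\mid\text{past}]\le1$ for $t=\mu/(98K^2)$.

There are $H(1+\log_2H)\le H^2$ true claims. By Ville's inequality, with probability $1-\delta/2$ none of their balances ever exceeds $R$. The second deletion rule cannot remove the first true claim either, because a triple $(I,f^*_{h_2},j)$ always has its true claim. So on this event no true claim is ever deleted.

Fix any number of completed episodes. Let $n_\nu$ count the comparisons on intervals of length $2^\nu$, and let $\mathcal Z_\nu$ be the sum of their returned values. The sum of their values $W$ is $\mathcal Z_{\nu-1}$, where $\mathcal Z_{-1}=0$. A claim is charged at most once per episode, so every balance is at most $R+7K$. Lemma 5.2 gives

$$\tfrac\mu2n_\nu+\mathcal Z_\nu-K\mathcal Z_{\nu-1}\le HN^3(R+7K).$$

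Let $p=\log_2H$. Multiply by $K^{p-\nu}$ and sum over $\nu=0,\dots,p$. Since $K\ge3$,

$$\tfrac\mu2n_p+\mathcal Z_p\le\tfrac32K^pHN^3(R+7K).$$

By Lemma 5.1(a), each value returned by a top-level comparison has nonnegative conditional mean. It lies in $[-2,2]$. Hoeffding's lemma and Ville's inequality with $t=\mu/8$ show that, with probability $1-\delta/2$, at all times

$$\mathcal Z_p\ge-\tfrac\mu4n_p-\tfrac8\mu\ln\tfrac2\delta.$$

The last two displays bound $n_p$ by the stated quantity. By Lemma 5.1(a), an episode without a top-level comparison uses only optimal actions. ∎

*Proof of Theorem 1.6.* Choose $\epsilon_{\rm net}$ in (2) so that the accuracy is $\Delta/(2+c/2)$ in the first case and $\Delta/(4+c/2)$ in the second. Then $\epsilon_{\rm net}$ and $\mu$ are $\Omega_c(\Delta)$, while $K=O_c(1)$ and $N=O_c(d/\Delta)^k$. Theorem 5.3 gives the mistake bound. The algorithm stores $O(N^3H\log 2H)$ claims, and its work per episode is polynomial in this number and the number of actions. ∎

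## 6 Conclusion

For sparse linear approximations of $Q^*$, the worst-case approximation error over instances with at most $B$ near-ties per episode is $\Theta(\epsilon B)$. The known factor $H$ is the case in which every decision is a near-tie. Under a uniform margin $\Delta$, vanishing error is achievable exactly when $\Delta>2\epsilon$.

Two questions remain open. We do not know whether the guarantee of Theorem 1.3 can be attained in polynomial time. That theorem also counts exact ties as near-ties, and we remove them only under the gap condition of Theorem 1.6.

## A Proofs in Section 4

### A.1 Proof of Lemma 4.2

Since the accurate pieces are active, $U+\epsilon\ge Q^*$ everywhere.

Suppose the predicted rollout reaches a state $s$ without $f^*$ having stopped. Let $G(s)$ be the expected remaining part of $Y(f^*)$, before the coin and prediction at $s$ are drawn. We show $G\ge V^*$ by backward induction. Both sides vanish at level $H$.

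Let $a=a_{f^*}(s,c)$ and let $b$ be the prediction. If $a\ne b$, the remaining payoff is at least $Q^*(s,a)+2\lambda$. If $a=b$, its expectation is at least $Q^*(s,a)$ by induction. Hence

$$G(s)\ge V^*(s)-\mathbb E\,\mathrm{gap}(s,a)+2\lambda\,\mathbb P(a\ne b).\tag{4}$$

Suppose first that $f^*$ is not undecided at $s$. Then $a=\pi_{f^*}(s)$ is optimal. For $\lambda=2\epsilon$, this holds because $a$ leads every other action by at least $2\epsilon$ under $f^*$. For $\lambda=0$, it holds because $\mathrm{mar}(s)>2\epsilon$. So (4) gives $G(s)\ge V^*(s)$.

Suppose now that $f^*$ is undecided at $s$. Then $\lambda=2\epsilon$. The action $a$ is uniform on two actions and independent of $b$, so $2\lambda\,\mathbb P(a\ne b)\ge2\epsilon$. There are two possibilities.

- If $\pi_{f^*}(s)$ is optimal, then $\pi'_{f^*}(s)$ has gap at most $\lambda+2\epsilon=4\epsilon$.
- Otherwise, both actions have $f^*$-value at least that of an optimal action, so both have gap at most $2\epsilon$.

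In either case $\mathbb E\,\mathrm{gap}(s,a)\le2\epsilon$, and (4) again gives $G(s)\ge V^*(s)$.

For the root, $\mathbb EY(f^*)=G(s_0)$. For a segment opened at $(s,a)$, we have $\mathbb EY(f^*)=\mathbb E[r+G(s')]\ge Q^*(s,a)$. ∎

### A.2 Proof of Lemma 4.3

Fix an owner, write $\eta$ for its rate, and put $\Lambda=\ln(1+1/\eta)$ and $\delta'=1/(2(M+1)T)$. An owner has at most one segment per episode, so its distribution is updated between consecutive segments.

Consider one segment, with distribution $p$. Since $\epsilon+2\lambda\le1$, the loss $\ell(f)=1-Y(f)/3$ lies in $[0,1]$.

*Step 1: observation probabilities.* Given $\omega$, group the functions by $\tau_f$ in decreasing order, and let the groups have $p$-masses $m_1,m_2,\dots$. Then

$$\sum_f\frac{p(f)}{w(f)+\eta}=\sum_j\frac{m_j}{m_1+\dots+m_j+\eta}\le\int_0^1\frac{dx}{x+\eta}=\Lambda.\tag{5}$$

Also, $\mathbb P(\tau_f\le\tau_{\tilde f}\mid\omega)=w(f)>0$.

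*Step 2: the realized loss.* Let

$$X=\ell(\tilde f)-\big\langle p,\hat\ell-\tfrac\eta2\hat\ell^2\big\rangle.$$

Since $0\le\eta\hat\ell\le1$, inequality (5) gives $X\in[-\Lambda,1]$. Averaging over $\tilde f$ and using (5) again,

$$\mathbb E[X\mid\omega]\le\sum_f\frac{\eta\,p(f)}{w(f)+\eta}+\frac\eta2\sum_f\frac{p(f)w(f)}{(w(f)+\eta)^2}\le\frac32\eta\Lambda.$$

Because $4\Lambda\le(1+\Lambda)^2$, we have $\frac32\eta\Lambda+\frac18\eta(1+\Lambda)^2\le\psi(\eta)/3$. Hoeffding's lemma and Ville's inequality with $t=\eta$ now show that, with probability $1-\delta'$, for all $n$,

$$\sum_{i\le n}X_i\le\frac{\psi(\eta)}3n+\frac{\ln(1/\delta')}\eta.\tag{6}$$

*Step 3: the estimated loss of $f^*$.* Put $z=\eta\ell(f^*)/w(f^*)$. Since $\ell(f^*)\le1$,

$$\frac{\eta\ell(f^*)}{w(f^*)+\eta}\le\frac z{1+z}\le\ln(1+z).$$

Therefore $\mathbb E_ie^{\eta\hat\ell_i(f^*)}\le1+\eta\mathbb E_i\ell_i(f^*)\le e^{\eta\mathbb E_i\ell_i(f^*)}$. By Ville's inequality, with probability $1-\delta'$, for all $n$,

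$$\sum_{i\le n}\big(\hat\ell_i(f^*)-\mathbb E_i\ell_i(f^*)\big)\le\frac{\ln(1/\delta')}\eta.\tag{7}$$

*Step 4: exponential weights.* The product $\prod_{i\le n}\langle p_i,e^{-\eta\hat\ell_i}\rangle$ equals $|\mathcal F|^{-1}\sum_fe^{-\eta\sum_i\hat\ell_i(f)}$. Keep only the term $f^*$ in this sum, and bound each factor of the product using $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Taking logarithms gives

$$\sum_{i\le n}\big\langle p_i,\hat\ell_i-\tfrac\eta2\hat\ell_i^2\big\rangle-\sum_{i\le n}\hat\ell_i(f^*)\le\frac{\ln|\mathcal F|}\eta.\tag{8}$$

Adding (6), (7) and (8) and multiplying by $3$ gives the claimed bound. A union bound over the $M+1$ owners gives failure probability at most $1/T$. ∎

### A.3 Proof of Lemma 4.4

Work on the event $E$. We first show, by induction on episodes, that no accurate piece is deactivated. Suppose none has been so far. Then Lemma 4.2 applies to every segment through the current episode. For an accurate piece $g$, it gives $\mathbb E_iY_i(f^*)\ge g(s,a)-\epsilon$ at the opening pair of each of its segments. Lemma 4.3 then gives $C_g\le3L/\eta$, so $g$ stays active.

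It follows that only active pieces ever own segments. A piece owns at most one segment per episode, and one segment raises its balance by at most $1$. Every final balance is therefore at most $3L/\eta+1$.

Consider an episode with segments $0,\dots,m$. For $i\ge1$, let $U_i$ be the value of the owner of segment $i$ at its opening pair. By the definition of the payoffs,

$$V^*(s_0)-\sum_hr_h=\big(V^*(s_0)-Y_0\big)+\sum_{i=1}^m\big(U_i+\epsilon+2\lambda-Y_i\big).$$

Each term of the last sum is a balance increment plus $2\epsilon+2\lambda+\psi(\eta)$. Sum over episodes, and apply Lemmas 4.2 and 4.3 to the root. On $E$, the total of the left sides is at most

$$\psi(\eta_0)T+3L/\eta_0+(2\epsilon+2\lambda+\psi(\eta))S+M(3L/\eta+1).$$

Outside $E$, the total is at most $T$, which contributes at most $1$ in expectation. ∎

### A.4 Proof of Lemma 4.5

Let $y_t(f)\in[0,1]$ be the fraction of levels in episode $t$ at which $\pi_f(s_h)\ne a_h$. The action $a_h$ is fixed before $b_h$ is drawn, so

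$$\mathbb ES=H\,\mathbb E\sum_t\langle q_t,y_t\rangle.$$

Using $e^{-\beta y}\le1-(1-e^{-\beta})y$ on $[0,1]$, we have on every sample path

$$\frac{e^{-\beta\sum_ty_t(f^*)}}{|\mathcal F|}\le\prod_t\langle q_t,e^{-\beta y_t}\rangle\le\exp\Big(-(1-e^{-\beta})\sum_t\langle q_t,y_t\rangle\Big).$$

The lemma follows from $1-e^{-\beta}\ge\beta/(1+\beta)$ and $H\sum_ty_t(f^*)=J$. ∎

### A.5 Proofs of Theorems 1.3 and 1.5 and Corollary 4.7

Throughout, take $\eta_0=\min\{1,\sqrt{L/T}\}$. The root then contributes $\widetilde O(L+\sqrt{LT})$ to $\Gamma$. For any $x\in(0,1]$, we can choose $\eta$ with $\psi(\eta)\le x$ and $1/\eta=\widetilde O(1/x)$. For the classes in (2), $L=\widetilde O(kH)$.

*Theorem 1.3.* Use (2) with $\epsilon_{\rm net}=\epsilon/4$, and run the algorithm with accuracy $\epsilon'=5\epsilon/4$. Take $\lambda=2\epsilon'$, $\psi(\eta)\le\epsilon'$ and $\beta=1/7$. Then $\epsilon'+2\lambda\le1$ and $\kappa\le8\epsilon'=10\epsilon$. Theorem 4.1 with $\Delta=20\epsilon$ gives

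$$\mathrm{Reg}(T)\le20\epsilon B(20\epsilon)T+2\Gamma,\qquad\Gamma=\widetilde O\big(kNH^2/\epsilon+\sqrt{kHT}\big).$$

For the second statement, choose $T$ so that $2\Gamma/T\le\alpha/4$. By Markov's inequality, the policy of a uniformly random episode has suboptimality at most $40\epsilon B(20\epsilon)+\alpha/2$ with probability at least $1/2$. Repeat this independently $\lceil\log_2(2/\delta)\rceil$ times. Estimate the value of each resulting policy to within $\alpha/4$, using $\widetilde O(\alpha^{-2})$ episodes and total failure probability $\delta/2$. Return the policy with the best estimate.

*Theorem 1.5.* Take $\epsilon_{\rm net}=\mu/8$, $\lambda=0$, $\psi(\eta)\le\mu/4$ and $\beta=\mu/(4\Delta)$. Then

$$\kappa\le\Big(1+\frac\mu{4\Delta}\Big)\Big(\Delta-\frac\mu2\Big)\le\Delta-\frac\mu4.$$

All margins exceed twice the accuracy $\epsilon+\mu/8$, and $n_\Delta(\pi)=0$ for every $\pi$. Theorem 4.1 gives $\mathrm{Reg}(T)\le4\Delta\Gamma/\mu$, where $\Gamma=\widetilde O(kNH^2/\mu+\sqrt{kHT})$.

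*Corollary 4.7.* Take an $\epsilon/4$-net of $[0,1]$. Let a piece be a net value on a single cell, and let $\mathcal F$ consist of all assignments of net values to cells. Then $H\le M=O(m/\epsilon)$ and $L=\widetilde O(m)$. Use the parameters chosen for Theorem 1.3. ∎

## B Proofs in Section 5

### B.1 Proof of Lemma 5.1

(a) At each level, the true claim is among those inspected. If the sets $O_g(s)$ coincide, they therefore equal the set of optimal actions.

At a comparison, the maximal choice of $c_1$ gives $V\ge V_{f_j^*}(s)\ge V^*(s)-\epsilon$. Let $P$ be the sum of gaps from level $j$ to level $h_2-1$. Since $u$ is accurate, (1) gives

$$\big|\mathbb EY-(V^*(s)-\mathbb EP)\big|\le\epsilon.\tag{9}$$

Hence $\mathbb EZ=V+2\epsilon-\mathbb EY\ge\mathbb EP$. In particular, the expected value returned by the whole call is at least the expected sum of its gaps.

(b) Suppose $c_i$ is true. Inequality (9) also holds conditioned on either outcome of the random choice in step 3.

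If $\sigma_i=1$, then $a_i$ is optimal and each recursive call has the true end function. By (a), $\mathbb E[W\mid\sigma_i=1]\ge\mathbb E[P\mid\sigma_i=1]\ge0$. Together with (9), this gives

$$\mathbb E[Y+W\mid\sigma_i=1]\ge V^*(s)-\epsilon.\tag{10}$$

If $\sigma_i=0$, the first action already has gap at least $\gamma_i+2\epsilon$. So (9) gives

$$\mathbb E[Y\mid\sigma_i=0]\le V^*(s)-\epsilon-\gamma_i.$$

Combining the last two displays,

$$\mathbb ED_i=\gamma_i+\mathbb E[Y\mid\sigma_i=0]-\mathbb E[Y+W\mid\sigma_i=1]\le0.$$

If $i=1$, then $V=V_{f_j^*}(s)\le V^*(s)+\epsilon$, and (10) gives $\mathbb E[V-2\epsilon-2\sigma_1(Y+W)]\le0$. If $i=2$, then $\mathbb E[-\sigma_2W]\le0$. In both cases $\mathbb Ex_i\le-\mu/4$. ∎

### B.2 Proof of Lemma 5.2

We have $Y\in[0,2]$ and $2\epsilon\le1$. Hence $|Z|\le2$, $|W|\le4$, $|\gamma_i|\le1$ and $|D_i|\le13$. It follows that $|x_i|\le14+13A\le7K$.

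In the first gap case, $\gamma_1=\gamma_2=\mu$. In the second, $\gamma_1+\gamma_2\ge\Delta-4\epsilon=2\mu$. Since $\sigma_1+\sigma_2=1$,

$$D_1+D_2=\gamma_1+\gamma_2-2W\ge2\mu-2W.$$

Expanding $D_2$ and using $\gamma_2\ge-2\epsilon$,

$$V-2\epsilon-2\sigma_1(Y+W)-\sigma_2W+\tfrac12D_2=Z-4\epsilon+\tfrac12\gamma_2-2W\ge Z-5\epsilon-2W.$$

Therefore

$$x_1+x_2\ge Z-5\epsilon-2W+2A\mu-2AW-\tfrac\mu2=\tfrac\mu2+Z-KW.\qquad∎$$

## C Additional Proofs

### C.1 Proof of Proposition 1.2

The initial state has two actions. Action $a$ pays $H\epsilon/2$ and action $b$ pays $0$. Each leads to its own chain of one-action states with no rewards. The only finite margin is $H\epsilon/2$.

Let the first coordinate of $\phi$ be $Q^*$. Let the second coordinate be $(H-h)\epsilon$ at level $h$ of the trajectory that starts with $b$, and $0$ elsewhere. Assumption 1.1 holds with $\theta_h^*=e_1$.

The algorithm of Du, Yang and Wang picks, level by level, the candidate among $\pm e_1,\pm e_2$ with the largest value at the state reached. In its first iteration it picks $e_2$ at every level and plays $b$. The Bellman error is exactly $\epsilon$ at each level, so the termination test passes. The returned policy has value $0$, while $V^*(s_0)=H\epsilon/2$. ∎
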